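# Hidden Bias on the Hypersphere: When Optimal Class Prototypes Classify at Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

The NTCE and NONL losses contrast each class prototype against instances on the unit hypersphere. When labels are determined by inputs, their global minimizers exhibit Neural Collapse. We ask what these minimizers predict when classes overlap. Both losses fit a per-class bias that the nearest-prototype rule omits, and we show that the hypersphere sets this bias from the inputs it cannot fit, however rare they are. As a result, neither loss is Bayes consistent. For almost every pair of Gaussian classes, however far apart, the error of **every** global minimizer tends to $1/2$ as the temperature $\tau$ tends to zero. For any number $K$ of classes, the same fall to chance occurs on a dense set of distributions. For NTCE we find the sharp amount of overlap that causes it. As $K\to\infty$ with $\tau\log K\to0$, the worst error of a minimizer under Bayes error $e^{-g/\tau}$ tends to $1$ if $g<2/3$ and to $0$ if $g>2/3$. Subtracting $K$ explicit numbers from the logits restores consistency without retraining.

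## 1 Introduction

Koromilas et al. (2026) present supervised learning as prototype contrast on the hypersphere. Their losses NTCE and NONL modify normalized softmax (NormFace; Wang et al., 2017) by taking the softmax over instances instead of classes. They prove that all three losses are minimized exactly at Neural Collapse (NC), where the nearest prototype always gives the correct label. Their model gives each sample a free feature, so no input ever carries two labels. Ambiguous inputs, annotation noise and aggressive cropping all violate this condition. *If the classes overlap slightly, does the nearest optimal prototype still give nearly the best prediction?*

It need not. A softmax over instances is unchanged when a constant is added to all the logits of one class, so the loss never compares two classes at the same input. That comparison is left to the unit-norm constraints. Without overlap, symmetry makes them treat all classes alike. With overlap, the posterior of a typical input can be fitted with room to spare, and the constraints bind only in the tails. *The tails then decide the prediction everywhere.*

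We make **four contributions**.

**C1.** We identify **which bias the hypersphere selects** (Lemma 4.1). For any number of classes, we deduce that entire classes vanish from the predictions of every minimizer (Theorem 4.2).

**C2.** For two classes, any difference between the two exponential tail rates of the log-odds leads to a **constant classifier**. This covers almost every pair of Gaussians (Theorem 4.3).

**C3.** We construct failures at explicit temperatures and prove a matching guarantee for NTCE. Together they give a **zero–one law at Bayes error $e^{-2/(3\tau)}$** (Theorems 4.4 and 4.5).

**C4.** We show that a **closed-form correction** restores Bayes consistency (Theorem 4.6).

## 2 Related Work

**Neural Collapse on the hypersphere.** NC was described by Papyan et al. (2020). Yaras et al. (2022) proved it optimal for normalized softmax, and Koromilas et al. (2026) for NTCE and NONL. The latter loss adapts the decoupling of Yeh et al. (2022). *We show that these losses, which share their minimizers under deterministic labels, can make very different predictions under slight overlap.*

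**Consistency of contrastive losses.** An optimal unconstrained contrastive score is a log density ratio plus an arbitrary function of the anchor (van den Oord et al., 2018; Ma & Collins, 2018; Poole et al., 2019). Li et al. (2026) prove consistency and a calibration inequality for ranking candidates against a fixed anchor. Bangachev et al. (2025) describe zero-loss configurations of one-sided InfoNCE. Prototype classification instead compares different anchors, so it depends on that arbitrary function. This freedom alone shows that some unconstrained minimizer classifies badly, and one could hope that normalization selects a good one. *We prove that normalization can force every minimizer to be bad.*

**Score normalization.** Subtracting a log-partition function is used against hubness in retrieval, under the name inverted softmax (Smith et al., 2017). *Our correction for NTCE is this operation, and our results show why that loss needs it.*

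## 3 Preliminaries

**Notation.** The label $Y$ is uniform on $\{1,\dots,K\}$, and $\eta_c(x)=P(Y=c\mid X=x)$. The error of a classifier $h$ is $\mathrm{err}(h)$, and $\mathrm{err}^*$ is the Bayes error. We write $\beta=1/\tau$, $t^\pm=\max(\pm t,0)$ and $\varphi(t)=e^t-1-t\ge0$.

### 3.1 Learning with Overlapping Classes

Fix $d\ge K+1$. A *model* consists of unit prototypes $w_c\in\mathbb R^d$ and an arbitrary measurable encoder $u:\mathcal X\to\mathbb S^{d-1}$. Its logits and its classifier are
$$s_c(x)=\beta\,w_c^\top u(x),\qquad h(x)\in\arg\max_c s_c(x),$$
with any rule for ties.

To treat both losses together, set $\chi=0$ for NTCE and $\chi=1$ for NONL, and let $\omega_c=1-\chi\eta_c$. The loss is
$$L(s)=-\mathbb E\,s_Y(X)+\frac1K\sum_c\log\mathbb E\big[\omega_c e^{s_c}\big].\tag{1}$$
For the empirical distribution of $M$ balanced samples, $L+\log M$ is exactly the loss of Koromilas et al. (2026). For other distributions, (1) is its large-batch limit. A *minimizer* is a global minimizer over all models.

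**Lemma 3.1 (Attainable logits).** *The set $\mathcal S$ of logit maps is convex, and it is unchanged if prototypes and features may have norm at most one. Minimizers exist at every temperature.*

### 3.2 The Hidden Bias

We use the standard variational form of a log-partition function (Baker, 1994; Poole et al., 2019). Let
$$F(z)=\sum_c\mathbb E\big[\omega_ce^{z_c}-\eta_cz_c\big].$$
Differentiating in $b\in\mathbb R^K$ gives $\min_bF(s-b)=L(s)+1+\log K$, attained at
$$b_c=\log\big(K\,\mathbb E[\omega_ce^{s_c}]\big)\in[-\beta,\ \beta+\log K].\tag{2}$$
We call $b$ the *hidden bias* and $z=s-b$ the *centered logits*. They satisfy $\mathbb E[\omega_ce^{z_c}]=1/K$. The centered logits of a minimizer minimize $F$ over the set $\mathcal S+\mathbb R^K$, whose elements we call *admissible*.

Without constraints, $F$ is minimized pointwise by
$$z_c^*=\psi(\eta_c),\qquad \psi(p)=\log\frac{p}{1-\chi p}.$$
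Its infimum is $F^*=1-\sum_c\mathbb E[\eta_c\psi(\eta_c)]$. This is always finite for NTCE. For NONL it is finite when each class has finite Kullback–Leibler divergence from the mixture of the others. In these cases we define the *excess loss* $\Delta=F(z)-F^*$. If moreover all posteriors are positive, then for every bounded $z$,
$$F(z)-F^*=\mathbb E\,\Phi,\qquad \Phi=\sum_c\eta_c\,\varphi(z_c-z_c^*).\tag{3}$$
Thus training fits $z$ to the posterior, while prediction uses $z+b$.

## 4 Classification on the Hypersphere

All statements apply to both losses unless one is named. Proofs are in the appendices.

### 4.1 Revisiting the Bias: Rare Inputs Set the Offsets

Let $r_c=\eta_c-\omega_ce^{z_c}$. This residual vanishes exactly where the posterior is fitted.

**Lemma 4.1 (Balance).** *Suppose a minimizer has $P(r\ne0)>0$. Then there is a probability measure $\mu\ll P$, concentrated on $\{r\neq0\}$, such that*
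$$\int u\,d\mu=0,\qquad \max_c\int s_c^2\,d\mu\ge\frac{\beta^2}{K}.$$
*In particular, $b=-\int z\,d\mu$.*

The bias is an average over the unfitted inputs alone, whatever their total probability. To state the consequence, let $\Omega=\{x:\min_c\eta_c(x)>0\}$ be the region where all classes overlap.

**Theorem 4.2 (Vanishing classes).** *Suppose $\operatorname{ess\,inf}\eta_c=0$ for some class $c$, and let $k$ be any class with $\operatorname{ess\,inf}\eta_k>0$. For any choice of minimizers,*
$$P\big(X\in\Omega,\ h(X)=k\big)\to0\qquad\text{as }\tau\to0.$$

**Gaussian classes.** Let the classes be Gaussian with $\Sigma_1\succ\Sigma_c\succ0$ for all $c\ne1$. The density ratios $p_c/p_1$ are bounded and vanish at infinity. So class 1 vanishes from the predictions, whatever the means. This applies to almost every family of $K$ isotropic Gaussians.

**One clean example.** Start from any balanced distribution and add a little uniform label noise. Now add one input whose label is always $k$, and restore balance with a second input at which all posteriors are positive. Class $k$ then vanishes on all the original inputs.

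**A dense set at chance.** If the first new input instead has its label uniform on $\{2,\dots,K\}$, then every class except class 1 vanishes on the original inputs. The limiting error is at least $1-1/K$ minus the added mass. Both the noise and the added mass can be arbitrarily small, so every balanced distribution is a total-variation limit of such examples.

### 4.2 Revisiting the Gaussian Model: The Heavier Tail Loses

Theorem 4.2 does not apply when every posterior approaches zero somewhere. For two classes, the outcome is then decided by the tails of $\ell=\log(\eta_1/\eta_2)$.

**Theorem 4.3 (Unequal tails give a constant classifier).** *Let $K=2$ and let $\ell$ be finite almost surely. Suppose that, for some $0<a_1<a_2$ and as $y\to\infty$,*
$$P(\ell>y)=e^{-(a_1+o(1))y},\qquad P(\ell<-y)\le e^{-(a_2+o(1))y}.$$
*Then $P(h(X)=1)\to0$ as $\tau\to0$, for any choice of minimizers.*

*In particular, let the classes be nondegenerate Gaussians, and let $\lambda_{\max},\lambda_{\min}$ be the extreme eigenvalues of $\Sigma_2^{-1}\Sigma_1$. If $\lambda_{\max}\lambda_{\min}\ne1$, then $\mathrm{err}(h)\to1/2$.*

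The condition excludes only a null set of covariances. It does not involve the means, so the Bayes error can be arbitrarily small.

### 4.3 A Sharp Threshold for Overlap

The failure also occurs at fixed temperature. Symmetric label noise and one additional input suffice.

**Theorem 4.4 (Failure at an explicit temperature).** *Let $K\ge3$, with $\kappa=2/3$ for NTCE and $\kappa=2/7$ for NONL. Suppose*
$$\big((K-1)^2e^{-\beta}\big)^{\kappa}\le\varepsilon\le\tfrac12,\qquad 0<\delta<\tfrac13.$$
*There is a balanced distribution on $K+1$ inputs, with $\mathrm{err}^*\le\varepsilon+\delta$, on which all minimizers have the same logits. They predict class 1, without ties, on a set of probability $1-\delta$.*

For ten classes and $\tau=0.07$, a noise rate of $0.14\%$ suffices for NTCE and $6\%$ for NONL. At $\tau=0.1$ the rates are $2.4\%$ and $21\%$. For NTCE the exponent $2/3$ is optimal.

**Theorem 4.5 (Zero–one law for NTCE).** *For every balanced distribution and every $\gamma\in(2/3,1)$, each NTCE minimizer satisfies*
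$$\mathrm{err}(h)\le\frac{2\gamma}{(3\gamma-2)K}+Ke^{\gamma\beta+1}\big(\beta\,\mathrm{err}^*+Ke^{-\beta}\big).\tag{4}$$
*Consequently, fix $g>0$, and let $W$ be the supremum of $\mathrm{err}(h)$ over balanced distributions with $\mathrm{err}^*\le e^{-g/\tau}$ and over their minimizers. As $K\to\infty$ with $\tau\log K\to0$,*
$$W\to\begin{cases}1,&g<2/3,\\ 0,&g>2/3.\end{cases}$$

By Theorem 4.4, the same law holds if the best minimizer is chosen for each distribution.

### 4.4 Restoring the Unified View

**Theorem 4.6 (Centered logits are consistent).** *Suppose $F^*$ is finite, and let $\hat h(x)\in\arg\max_c\,(s_c(x)-b_c)$ with $b$ given by (2). Every model satisfies*
$$\mathrm{err}(\hat h)-\mathrm{err}^*\le\sqrt{2\Delta}.$$
*For minimizers, $\Delta\to0$ as $\tau\to0$.*

On the Gaussians of Theorem 4.3, the same encoder and prototypes therefore approach chance with $h$ and the Bayes error with $\hat h$. The bias can be estimated in one pass over the data. At exact NC its entries are equal, so the correction changes nothing there. NormFace is consistent without correction, by the usual argument for cross-entropy (Appendix E).

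## 5 Discussion and Limitations

**(i)** Our results concern global minimizers with an unconstrained encoder, and we report no experiments. They do not contradict the accuracies of Koromilas et al. (2026). A network that interpolates distinct training inputs sees no overlap, and training may stop before the rare inputs take effect.

**(ii)** We have not found the sharp exponent for NONL. Theorem 4.4 gives failure for $g<2/7$, with no matching guarantee.

**(iii)** The zero–one law needs $\tau\log K\to0$. It does not decide the case $K=1000$, $\tau=0.1$.

**(iv)** We analyze the full-batch loss. For NTCE, Theorem 4.4 also holds for i.i.d. batches of any size $M\ge2$ (Appendix D). We make no such claim for NONL.

## 6 Conclusion

NTCE and NONL have no bias parameter, but they fit a bias through their normalizing sums. When classes overlap, the hypersphere sets that bias from rare inputs, and exponentially small overlap can bring every optimal prototype classifier to chance. Subtracting the bias recovers the Bayes classifier at low temperature.

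## References

- Baker, S. G. (1994). The multinomial-Poisson transformation. *The Statistician*.
- Bangachev, K., Bresler, G., Noman, I., Polyanskiy, Y. (2025). Global minimizers of sigmoid contrastive loss. arXiv:2509.18552.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
- Koromilas, P., Gianakopoulos, T., Nicolaou, M. A., Panagakis, Y. (2026). Neural Collapse by design: Learning class prototypes on the hypersphere. arXiv:2605.20302.
- Li, Y., Wei, X., Yang, T., Ying, Y. (2026). Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116.
- Ma, Z., Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models. *EMNLP*.
- Papyan, V., Han, X. Y., Donoho, D. L. (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
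- Poole, B., Ozair, S., van den Oord, A., Alemi, A., Tucker, G. (2019). On variational bounds of mutual information. *ICML*.
- Smith, S. L., Turban, D., Hamblin, S., Hammerla, N. (2017). Offline bilingual word vectors, orthogonal transformations and the inverted softmax. *ICLR*.
- van den Oord, A., Li, Y., Vinyals, O. (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Wang, F., Xiang, X., Cheng, J., Yuille, A. (2017). NormFace: $L_2$ hypersphere embedding for face verification. *ACM Multimedia*.
- Yaras, C., Wang, P., Zhu, Z., Balzano, L., Qu, Q. (2022). Neural collapse with normalized features. *NeurIPS*.
- Yeh, C.-H., et al. (2022). Decoupled contrastive learning. *ECCV*.

## A Geometry of the Minimizers

### Proof of Lemma 3.1

We claim that $s\in\mathcal S$ if and only if, for some $G\succeq0$ with unit diagonal,
$$s(x)s(x)^\top\preceq\beta^2G\quad\text{almost surely}.\tag{5}$$
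Vectors of norm at most one satisfy (5): take the Gram matrix of the prototypes and raise its diagonal to one.

Conversely, (5) gives $s=\beta G^{1/2}v$, where $v=(G^{1/2})^\dagger s/\beta$ has norm at most one. Append the coordinate $\sqrt{1-\|v\|^2}$ to $v$ and a zero to each row of $G^{1/2}$. This gives a model in $\mathbb R^{K+1}$.

Condition (5) is jointly convex in $(s,G)$ by the Schur complement, and $G$ ranges over a compact set. So $\mathcal S$ is convex, bounded and closed in $L^2$, hence weakly compact. The loss is convex and continuous on $\mathcal S$, so it attains its minimum. ∎

### Proof of Lemma 4.1

The argument parallels John's (1948) contact-point conditions for enclosing ellipsoids.

By (2), $\mathbb Er_c=0$. First-order optimality of $F$ over the convex set $\mathcal S-b$ shows that the minimizer maximizes
$$J=\sum_c\mathbb E[r_c\,w_c^\top u]$$
over all models, with $r$ held fixed. The maximum is positive: take logits $\beta\operatorname{sign}r_c$ in one coordinate with nonzero residual, and zero in the others.

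Maximizing separately in each $w_c$ and in $u(x)$ gives $\lambda_c\ge0$ and $\nu(x)\ge0$ with
$$\mathbb E[r_cu]=\lambda_cw_c,\qquad \sum_cr_cw_c=\nu u\ \text{ a.s.},\qquad \sum_c\lambda_c=\mathbb E\nu=J.$$
Set $d\mu=\nu\,dP/J$, which is concentrated on $\{r\ne0\}$. Then $\int u\,d\mu=J^{-1}\sum_c\mathbb E[r_c]w_c=0$. Also
$$Q:=\int uu^\top d\mu=\frac1J\sum_c\mathbb E[r_cu]\,w_c^\top=\sum_c\frac{\lambda_c}{J}w_cw_c^\top .$$
This matrix has trace one and rank at most $K$. Therefore
$$\frac1K\le\operatorname{tr}Q^2=\sum_c\frac{\lambda_c}J\int(w_c^\top u)^2d\mu\le\max_c\int\frac{s_c^2}{\beta^2}\,d\mu.\qquad∎$$

## B Proof of Theorem 4.2

Take $k=1$, with $\eta_1\ge\varepsilon>0$ almost surely. Then $\omega_c\ge\varepsilon$ for $c\ne1$. We may assume $P(\Omega)>0$ and $\beta\ge1$. Constants $C$ do not depend on $\beta$ or on the minimizer. Let $\Omega_\delta=\{\min_c\eta_c\ge\delta\}$.

**Step 1: typical centered logits are bounded.** The map $z'=(z_1^+,0,\dots,0)$ is admissible, because its first coordinate ranges over an interval of length at most $2\beta$. We have
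$$1-\sum_c\mathbb E[\eta_cz_c]=F(z)\le F(z')\le\tfrac1K+K-\mathbb E[\eta_1z_1^+].$$
For $c\neq1$, $\mathbb E[\eta_cz_c^+]\le\mathbb Ee^{z_c}\le1/(K\varepsilon)$. Hence $\sum_c\mathbb E[\eta_cz_c^-]\le K+1/\varepsilon$.

On $\Omega_\delta$ every $\omega_c$ is at least $\delta$, so $\mathbb E[z_c^+;\Omega_\delta]\le1/(K\delta)$ for all $c$. Together,
$$\mathbb E\big[\|z\|_1;\Omega_\delta\big]\le C/\delta.\tag{6}$$

**Step 2: one-sided bounds hold almost everywhere.** Apply (6) with a fixed $\delta$ such that $P(\Omega_\delta)>0$. It gives an input $x^0$ with $\|z(x^0)\|_1\le C$. Any measurable set of inputs may be given the feature $u(x^0)$, so optimality implies
$$\sum_c\big(\omega_ce^{z_c}-\eta_cz_c\big)\le C\quad\text{a.s.}$$
Each term with $c\ne1$ is at least $\varepsilon e^{z_c}-z_c^+\ge\log\varepsilon$. So $-\eta_1z_1\le C$, which gives $z_1\ge-C$.

Also $z_c\le z_c(x^0)+2\beta$ for all $c$. The same display therefore gives $\varepsilon e^{z_c}\le2\beta+C$ for $c\neq1$. With $\Lambda=\log\beta+C$, we obtain
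$$z_1\ge-\Lambda,\qquad z_c\le\Lambda\quad(c\ne1)\qquad\text{a.s.}$$

**Step 3: the biases separate.** If $r=0$ almost surely, then every $\psi(\eta_c)=z_c$ is bounded, contrary to the hypothesis. So Lemma 4.1 applies.

Put $A=\Lambda-b_1$ and $B=\Lambda+\max_{c\ne1}b_c$. Under $\mu$, the variables $-s_1\in[-\beta,A]$ and $s_c\in[-\beta,B]$ for $c\ne1$ have mean zero. In particular $A,B\ge0$.

A mean-zero variable $V\in[-\beta,B]$ has second moment at most $\beta B$, since $(V+\beta)(B-V)\ge0$. The second part of Lemma 4.1 now gives $\max(A,B)\ge\beta/K$. Thus
$$\max_{c\ne1}b_c-b_1=A+B-2\Lambda\ge\beta/K-2\Lambda .$$

It follows that $h(x)=1$ requires $\|z(x)\|_1\ge\beta/K-2\Lambda$. By (6) and Markov's inequality, $P(X\in\Omega_\delta,\ h(X)=1)\to0$ for every $\delta>0$. Let $\delta\to0$. ∎

## C Proof of Theorem 4.3

We reduce the exponential rate of the excess loss to a convex problem in three variables. The tail assumptions give $\mathbb E|\ell|<\infty$, so $F^*$ is finite and (3) applies. Put $v=(\chi,-1)$. On $\{\ell\ge0\}$,
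$$\|z^*-\ell v\|\le\sqrt2\log2<1.\tag{7}$$

For $\theta=(\rho,t_1,t_2)$, define
$$D_\theta=\Big\{y\in\mathbb R^2:(y+t)(y+t)^\top\preceq\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\Big\}.$$
The set $\{(\theta,y):y\in D_\theta\}$ is closed and convex, and $D_0$ is the unit disc. A model has *parameter* $\theta=(w_1^\top w_2,\ b/\beta)$, and its centered logits lie in $\beta D_\theta$. By (5), every measurable map into any $\beta D_\theta$ is admissible. Exchanging the classes replaces $\theta$ by $\bar\theta=(\rho,t_2,t_1)$.

For $a>0$, let $\Gamma_a$ consist of the pairs $(\theta,R)$ with $R\ge0$ such that

1. $0\in D_\theta$;
2. $\frac{R}{1+a}\,v\in D_\theta$;
3. for NONL only, $(R/a,\xi)\in D_\theta$ for some $\xi\le0$.

The set $\Gamma_a$ is compact and convex, and it is closed under decreasing $R$ within $[0,\infty)$.

**Step 1: sufficiency.** *If $R>0$, $(\theta,R)\in\Gamma_{a_1}$ and $(\bar\theta,R)\in\Gamma_{a_2}$, then minimizers have $\Delta\le e^{-(R-o(1))\beta}$.*

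By convexity, $\beta D_{(1-1/\beta)\theta}\supseteq(\beta-1)D_\theta+D_0$. We build a competitor $z$ with values in the latter set. Write $a=a_1$, $N=(\beta-1)R$ and $T=N/(1+a)$.

- On $\{0\le\ell\le T\}$ take $z=z^*$, which (7) permits. Here $\Phi=0$.
- For NTCE, on $\{\ell>T\}$ take $z=(z_1^*,-T)$. Then $\Phi\le e^{-T}$, and $e^{-T}P(\ell>T)\le e^{-N+o(\beta)}$.
- For NONL, on $\{T<\ell\le N/a\}$ take the point with $z_1=\ell$ on the segment from $(T,-T)$ to $(N/a,(\beta-1)\xi)$. Then $-2\beta\le z_2\le a\ell-N$, so
$$\Phi\le e^{z_2}+2\beta e^{-\ell}\le(1+2\beta)e^{a\ell-N}.$$
This contributes at most $e^{-N+o(\beta)}$, because $\mathbb E[e^{a\ell};0\le\ell\le N/a]\le e^{o(\beta)}$.
- For NONL, on $\{\ell>N/a\}$ take $z=0$. Then $\Phi\le\ell$, which again contributes at most $e^{-N+o(\beta)}$.

Only the upper tail bound was used. The same construction with $\bar\theta$ and $a_2$ therefore handles $\{\ell<0\}$.

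**Step 2: necessity.** *Suppose that along a sequence $\beta\to\infty$, models have $\Delta\le e^{-(R'-o(1))\beta}$ and parameters tending to $\theta$. Then $(\theta,R)\in\Gamma_{a_1}$ for all $0<R<R'$.*

Write $a=a_1$. Every set $B$ of positive probability contains an input $x$ with $\Phi(x)\le\Delta/P(B)$. We choose such inputs in three sets. Every limit point of $z(x)/\beta$ lies in $D_\theta$.

For condition 1, take $B=\{|\ell|\le C\}$ with $C$ large and fixed. Then $z(x)-z^*(x)\to0$, so $0\in D_\theta$.

Next fix $0<\delta<R'-R$. For $p>0$, the band $B_p=\{p\beta<\ell\le(p+\delta)\beta\}$ has probability $e^{-(ap+o(1))\beta}$.

For condition 2, take $p=R/(1+a)$. Both posteriors are at least $\frac12e^{-(p+\delta)\beta}$ on $B_p$, so for $c=1,2$,
$$\varphi\big(z_c(x)-z_c^*(x)\big)\le e^{-(R'-R-\delta-o(1))\beta}\to0.$$
By (7), $p'v\in D_\theta$ for some $p'\ge p$. Since $0\in D_\theta$, also $pv\in D_\theta$.

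For condition 3, take $p=R/a$, so that $\Phi(x)\to0$. Since $\eta_1\ge1/2$, we get $z_1(x)-\ell(x)\to0$. The inequality $\varphi(y)\ge e^y/2-1$ gives $\Phi\ge\eta_1e^{z_2}/2-1$, so $z_2(x)$ is bounded above. Hence $(p',\xi')\in D_\theta$ for some $p'\ge p$ and $\xi'\le0$. Scale this point by $p/p'$.

**Step 3: the best rate requires $t_1<t_2$.** We first find the largest level $R_+$ in $\Gamma_{a_1}$. If $y\in D_\theta$ and one coordinate of $y+t$ equals $\pm1$, then the other equals $\pm\rho$, with the same sign.

- For NTCE, condition 2 gives $R\le2(1+a_1)$. Equality forces $t_2=1$ and $t_1=\rho=-\rho$. It holds exactly at $\theta=(0,0,1)$.
- For NONL, condition 3 gives $R\le2a_1$. Equality forces $t_1=-1$, $t_2=-\rho$ and $\xi=2\rho\le0$. It holds at $\theta=(-1,-1,1)$.

In both cases every maximizer has $t_1<t_2$. Fix a maximizer $\theta_+$.

Let $(\theta_0,R_0)$ maximize $R$ over $\Gamma_{a_1}\cap\{t_1\ge t_2\}$. Then $R_0<R_+$, and the choice $\theta=0$ shows that $R_0>0$. We must have $\bar\theta_0=\theta_0$, since otherwise a small move toward $(\theta_+,R_+)$ would improve $R_0$.

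Put $R_1=R_0(1+a_2)/(1+a_1)>R_0$. Then $(\theta_0,R_1)\in\Gamma_{a_2}$, because condition 2 is unchanged and $R_1/a_2\le R_0/a_1$. Also $(\bar\theta_+,0)\in\Gamma_{a_2}$. For $\theta'=(1-\epsilon)\theta_0+\epsilon\theta_+$, convexity gives
$$\big(\theta',\,(1-\epsilon)R_0+\epsilon R_+\big)\in\Gamma_{a_1},\qquad\big(\bar\theta',\,(1-\epsilon)R_1\big)\in\Gamma_{a_2}.$$
For small $\epsilon>0$, the smaller of these two levels is some $R'>R_0$.

By Step 1, minimizers have $\Delta\le e^{-(R'-o(1))\beta}$. Their parameters are bounded. By Step 2 and the definition of $R_0$, every limit point has $t_1<t_2$. Hence $b_2-b_1\to\infty$.

Since $\Delta\to0$, (3) gives $z\to z^*$ in probability. Therefore $s_1-s_2=z_1-z_2+b_1-b_2\to-\infty$ in probability, which proves the first claim.

**Step 4: Gaussians.** Exchanging the classes inverts the eigenvalues, so assume $\lambda_{\max}\lambda_{\min}>1$. Given $Y=1$,
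$$\ell=\tfrac12\sum_i(\lambda_i-1)Z_i^2+\text{an affine function of }Z,$$
where $Z$ is standard normal. For every $\lambda>\lambda_{\max}$ we have $\ell\le\frac12(\lambda-1)\|Z\|^2+C$, which bounds the tail from above. Making the top coordinate large while the others stay bounded gives the matching lower bound. So the tail rate is $a_1=1/(\lambda_{\max}-1)$.

Given $Y=2$, the variable $-\ell$ has the same form with eigenvalues $1/\lambda_i$. Choose $\lambda$ with $\max(1,1/\lambda_{\min})<\lambda<\lambda_{\max}$. The upper bound then holds with $a_2=1/(\lambda-1)>a_1$.

For $y\geq0$, $P(\ell>y)$ is within a factor of two of $P(\ell>y\mid Y=1)$, and likewise for the other tail. The first claim therefore applies. ∎

## D The Threshold for Overlap

### Proof of Theorem 4.4

**Step 1: the distribution.** Input $x_j$, for $1\le j\le K$, has label $j$ with probability $1-\varepsilon$ and each other label with probability $\varepsilon'=\varepsilon/(K-1)$. Input $x_0$ has label 1 with probability $\zeta$ and each other label with probability $(1-\zeta)/(K-1)$. Define $\zeta,\gamma,\alpha$ by
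$$\psi(\zeta)=\psi(1-\varepsilon)-2\beta,\qquad \gamma\beta=\psi(1-\varepsilon)-\psi(\varepsilon'),\qquad 2\alpha\beta=\psi\Big(\frac{1-\zeta}{K-1}\Big)-\psi(\varepsilon').$$
The hypothesis says that $2\log(K-1)+(\frac32+2\chi)\log\frac1\varepsilon\le\beta$. From the definition of $\psi$,
$$\gamma\beta<\log(K-1)+(1+\chi)\log\tfrac1\varepsilon\le\beta,$$
so $\zeta<\varepsilon'<\varepsilon$. Keeping the term $\log(1-\varepsilon)$, and using that $\psi-\log$ is nondecreasing, we get
$$\gamma\beta\le\log(K-1)+(1+\chi)\log\tfrac1\varepsilon+\log(1-\varepsilon),\qquad 2\alpha\beta\ge\log\frac{1-\varepsilon}\varepsilon\ge0 .$$
Hence $(2\gamma-\alpha)\beta\le\beta+\frac32\log(1-\varepsilon)<\beta$. Also $2\alpha\le\gamma$, since $\frac{1-\zeta}{K-1}\le\frac12\le1-\varepsilon$. Thus
$$\alpha\ge0,\qquad\gamma+\alpha\le2\gamma-\alpha<1.\tag{8}$$

Give $x_0$ mass $\delta$, and give $x_2,\dots,x_K$ equal masses. Balance requires label 1 to have probability $(1/K-\delta\zeta)/(1-\delta)$ given $X\ne x_0$. This number lies in $[1/K,1/2)\subset(\varepsilon',1-\varepsilon)$, so it is achieved with all masses positive. Predicting $j$ at $x_j$ shows that $\mathrm{err}^*\le\varepsilon+\delta$.

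**Step 2: a model with zero excess loss.** Consider the following values of $s/\beta$.

| | $x_0$ | $x_1$ | $x_j$, $j\ge2$ |
|---|---|---|---|
| class $1$ | $-1$ | $1$ | $1-\gamma$ |
| class $c\ge2$ | $\alpha$ | $-\alpha$ | $\gamma\mathbf 1\{c=j\}-\alpha$ |

Each row differs from $z_c^*/\beta$ by a constant. To realize the table, take orthonormal $e_0,\dots,e_K$ and set $w_1=u(x_1)=-u(x_0)=e_1$. For $c\ge2$, set
$$w_c=-\alpha e_1+\sqrt{1-\alpha}\,(e_c-\sqrt\alpha\,e_0),\qquad u(x_c)=(1-\gamma)e_1+\frac{\gamma}{\sqrt{1-\alpha}}(e_c+\sqrt\alpha\,e_0).$$
The inner products match the table, and $\|w_c\|=1$. By (8),
$$\|u(x_c)\|^2=1-2\gamma+\frac{2\gamma^2}{1-\alpha}\le1.$$
Lemma 3.1 now gives a model with $\Delta=0$.

**Step 3: uniqueness.** By (3), every minimizer has $s=z^*+b$. Then $s_1(x_1)-s_1(x_0)=2\beta$, which forces $u(x_1)=w_1=-u(x_0)$. So $s(x_0)+s(x_1)=0$, and this determines $b$. Every minimizer therefore has the logits in the table. By (8), $1-\gamma>\gamma-\alpha$, so class 1 wins strictly at $x_1,\dots,x_K$. ∎

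*Finite batches.* The expected NTCE loss on i.i.d. batches of size $M\ge2$ is the cross-entropy for locating the positive among $M$ inputs. For anchor $c$, the true conditional probability of position $i$ is proportional to $\eta_c(X_i)$. The unconstrained minimum is thus attained exactly when each $s_c-\log\eta_c$ is constant, and Steps 2 and 3 apply unchanged.

### Proof of Theorem 4.5

**Step 1: most samples have large margins.** Let $h^*$ be a Bayes classifier. The map $z_c'=-\beta\mathbf 1\{h^*\ne c\}$ is admissible, using orthonormal prototypes. Since $\sum_c\mathbb Ee^{z_c}=1$,
$$\mathbb E\Big[\varphi(z_Y)+\sum_{c\ne Y}e^{z_c}\Big]=F(z)-1\le F(z')-1\le\beta\,\mathrm{err}^*+Ke^{-\beta}.$$
Call a pair $(x,y)$ *good* if
$$z_y(x)\ge-1\qquad\text{and}\qquad z_c(x)\le-\gamma\beta-1-\log K\ \text{ for all }c\ne y.$$
On any other pair the integrand is at least $e^{-\gamma\beta-1}/K$, because $\varphi(-1)=1/e$. By Markov's inequality, such pairs have probability at most the second term of (4).

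**Step 2: few classes contain a misclassified good pair.** Let $I$ be the set of these classes, and suppose $n=|I|\ge1$. For each $c\in I$, choose one such pair $(x_c,c)$. Put $S_{cj}=w_c^\top u(x_j)$. Goodness gives
$$S_{cj}\le S_{cc}-\gamma\qquad(j\ne c).$$
Since $x_c$ is misclassified, some $k\ne c$ has $s_c(x_c)\le z_k(x_c)+b_k$. Goodness and (2) then give $S_{cc}\le1-\gamma$.

The matrix $H=\mathrm{Id}-\frac2n\mathbf 1\mathbf 1^\top$ is orthogonal, so Cauchy–Schwarz gives $\sum_{c,j\in I}H_{cj}S_{cj}\le n$. On the other hand,
$$\sum_{c,j}H_{cj}S_{cj}=\sum_cS_{cc}-\frac2n\sum_{c,j}S_{cj}\ge-\sum_cS_{cc}+2(n-1)\gamma\ge-n(1-\gamma)+2(n-1)\gamma .$$
Hence $n\le2\gamma/(3\gamma-2)$. Misclassified good pairs have probability at most $n/K$, which proves (4).

**Step 3: the limit.** We have $K\to\infty$ and $\log K=o(\beta)$. If $g>2/3$, choose $\gamma\in(2/3,\min(g,1))$. Both terms of (4) then tend to zero.

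If $g<2/3$, apply Theorem 4.4 with $\varepsilon=\delta=(K-1)^{4/3}e^{-2\beta/3}$. Eventually $\mathrm{err}^*\le2\varepsilon\le e^{-g\beta}$, while every minimizer has error at least $1-1/K-\delta\to1$. ∎

## E Proof of Theorem 4.6

Put $q_c=\omega_ce^{z_c}$. Both $(\eta_c)$ and $(q_c)$ are probability densities on $\mathcal X\times\{1,\dots,K\}$, relative to $P$ times counting measure. Their Kullback–Leibler divergence is $\sum_c\mathbb E[\eta_c\log(\eta_c/q_c)]=\Delta$.

The rule $\hat h$ maximizes $\hat\eta_c=e^{z_c}/(1+\chi e^{z_c})$, and
$$\eta_c-\hat\eta_c=\frac{\eta_c-q_c}{1+\chi e^{z_c}}.$$
The usual plug-in bound and Pinsker's inequality give
$$\mathrm{err}(\hat h)-\mathrm{err}^*\le\sum_c\mathbb E|\eta_c-\hat\eta_c|\le\sum_c\mathbb E|\eta_c-q_c|\le\sqrt{2\Delta}.$$

Next, clip each $z_c^*$ to $[-\beta/\sqrt K,\ \beta/\sqrt K]$. The clipped map lies in $\mathcal S$, by (5) with $G=\mathrm{Id}$. As $\beta$ grows, each integrand of $F$ decreases to its pointwise infimum. By monotone convergence, minimizers have $\Delta\to0$. ∎

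*NormFace.* Since $\log y\le y-1$, the excess cross-entropy of any logit map $s$ is at most $F(s)-F^*$ with $\chi=0$. The clipped map above therefore shows that NormFace minimizers have vanishing excess cross-entropy as $\tau\to0$. Pinsker's inequality then gives Bayes consistency of their uncorrected classifier.
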